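# A cube-root law and sharp breakdown thresholds for a BFGS trust-region method

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies when the BFGS trust-region method of Yuan, Wei and Lu can break down, that is, reject every trial step at a point which is not a solution. Let $B_0=I$, and let the Jacobian stay within a small distance $\varepsilon$ of $I$. We prove that $\|B_k-I\|=O(\varepsilon k^{1/3})$, and that no step is rejected, during a number of iterations proportional to $\varepsilon^{-3}$. Both orders are exact: for every fixed acceptance parameter, the method breaks down within $O(\varepsilon^{-3})$ iterations on the gradient of a smooth strongly convex function of two variables. At a root whose Jacobian is symmetric with eigenvalues above one, we prove local Q-superlinear convergence if the modulus of continuity $\omega$ of the Jacobian satisfies $\int_0\omega(t)^3\,dt/t<\infty$. The exponent 3 cannot be increased, either for this method or for unit-step BFGS. A sharp threshold is also given for symmetric positive definite linear systems with prescribed spectral bounds on the initial matrix.

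**Keywords** BFGS update · Trust region method · Bounded deterioration · Superlinear convergence · Nonlinear equations

**Mathematics Subject Classification** 65H10 · 65K05 · 90C53

## 1 Introduction

Let $g:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with Jacobian $\nabla g$. We are concerned with the system

$$g(x)=0. \tag{1.1}$$

Yuan, Wei and Lu [14] solve (1.1) without evaluating the Jacobian. With $g_k=g(x_k)$, their trial steps solve

$$\min\ \tfrac12\|g_k+B_kd\|^2\quad\text{subject to}\quad\|d\|\le\Delta=c^p\|g_k\|, \tag{1.2}$$

where $c\in(0,1)$ and $p=0,1,\dots$ is increased until a step is accepted. The matrices are given by the BFGS formula

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k},\qquad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k. \tag{1.3}$$

The global convergence theorem of [14] assumes that $\{B_k\}$ is bounded and that the trial steps satisfy

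$$\|(\nabla g(x_k)-B_k)g_k\|=O(\|d\|). \tag{1.4}$$

The quadratic convergence theorem also assumes $\|\nabla g(x_k)-B_k\|=O(\|x_k-x^*\|)$. These hypotheses describe the output of the method. We ask how far they can be replaced by hypotheses on $g$, $x_0$ and $B_0$.

The answer depends on how quickly (1.3) can spoil an accurate matrix. Let $\varepsilon_k$ be the relative error of the pair $(s_k,y_k)$ with respect to a fixed positive definite matrix. The classical analyses of Broyden, Dennis and Moré [2], Dennis and Moré [5], and Byrd and Nocedal [3] use $\sum\varepsilon_k<\infty$. Griewank [7] obtained R-superlinear convergence under strict differentiability of the gradient at the minimizer. For Q-superlinear convergence, the weakest smoothness hypothesis we know is the square-Dini condition used by An [1] for a BFGS acceleration of DC iterations.

We show that the relevant quantity is $\sum\varepsilon_k^3$. The results are as follows.

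- Suppose that $B_0=I$ and $\|\nabla g-I\|\le\varepsilon$ everywhere. For fixed parameters and $n\ge2$, the earliest iteration at which the method can break down has exact order $\varepsilon^{-3}$ as $\varepsilon\to0$ (Theorems 3.1 and 4.1). Thus symmetry, an exact initial matrix and a condition number arbitrarily close to one do not together replace (1.4).
- At a root whose Jacobian is symmetric with eigenvalues above one, a cubic Dini condition gives local Q-superlinear convergence. For the moduli $(\log 1/t)^{-\gamma}$, this guarantee holds exactly when $\gamma>1/3$ (Theorems 3.2 and 4.2).
- Symmetric linear systems close to the identity never cause breakdown. Theorem 3.3 gives the threshold in terms of the condition number and the accuracy of $B_0$.

Our examples prescribe the iterates first and interpolate afterwards. This is a standard approach, used for nonconvex functions by Dai [4] and Mascarenhas [9]. Liu, Li and Wen [8] used compactly supported interpolation, with Hessians near $I$, to show that BFGS with exact line searches can have Q-order one; see also [13]. Their sequence is still Q-superlinear. Singular values of the matrix error were used by Griewank [6] to study Broyden-like methods. The new ingredients here are the cubic estimate of Lemma 3.1 and the cycle of Lemma 4.2, which attains it.

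Section 2 recalls the method, Section 3 contains the convergence results, and Section 4 constructs the examples. Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm.

## 2 The method

For a trial step $d$, define the reductions

$$Ared=\tfrac12\|g_k\|^2-\tfrac12\|g(x_k+d)\|^2,\qquad Pred=\tfrac12\|g_k\|^2-\tfrac12\|g_k+B_kd\|^2.$$

**Algorithm 1** ([14], with stopping tolerance zero).

*Initial:* Choose $c,\rho\in(0,1)$, a point $x_0$ and a symmetric positive definite $B_0$. Put $k=0$.

*Step 1:* Stop if $g_k=0$. Otherwise put $p=0$.

*Step 2:* Let $d$ solve (1.2).

*Step 3:* If $Ared<\rho\,Pred$, increase $p$ by one and return to Step 2.

*Step 4:* Put $x_{k+1}=x_k+d$. Apply (1.3) if $y_k^Ts_k>0$, and keep the old matrix otherwise. Increase $k$ by one and return to Step 1.

Every $B_k$ is symmetric positive definite. The algorithm *breaks down* at iteration $k$ if Step 3 rejects the trial step for every $p$. We call $-B_k^{-1}g_k$ the *full step*. Taking it at every iteration gives the *unit-step BFGS method*. Statements about convergence rates refer to runs which do not stop at an exact root.

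**Lemma 2.1** *Let $d$ solve (1.2), and write $B=B_k$, $g=g_k\ne0$. There is $\lambda\ge0$ such that*

$$g=-(B+\lambda B^{-1})d,\qquad\lambda(\Delta-\|d\|)=0. \tag{2.1}$$

*Moreover,*

$$\|d\|\le\min\{\Delta,\|B^{-1}g\|\},\qquad Pred\ge\tfrac12\|Bg\|\min\Big\{\Delta,\frac{\|Bg\|}{\|B\|^2}\Big\}. \tag{2.2}$$

*If $p=0$, then $\lambda\le\|(B-I)d\|/\|d\|$. Any trial step with $\|g(x_k+d)\|\le\sqrt{1-\rho}\,\|g\|$ is accepted.*

*Proof* Relation (2.1) is the optimality condition for (1.2), and it implies the first inequality in (2.2). The second is the usual Cauchy decrease [11; 14, Lemma 2.1].

Suppose that $p=0$ and $\lambda>0$, and put $u=d/\|d\|$. Then $\|d\|=\|g\|$, so

$$1=\|(B+\lambda B^{-1})u\|^2\ge\|Bu\|^2+2\lambda.$$

Hence $\lambda\le1-\|Bu\|\le\|(B-I)u\|$. The last assertion follows from $Pred\le\frac12\|g\|^2$. ∎

We shall also use another form of the update. Drop the index $k$, write a subscript $+$ for $k+1$, and put

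$$u=\frac{s}{\|s\|},\quad \hat y=\frac{y}{\|s\|},\quad r=\hat y-Bu,\quad\sigma=u^T\hat y,\quad\beta=u^TBu.$$

Substituting $Bu=\hat y-r$ in (1.3) gives

$$B_+-B=\frac{\hat yr^T+r\hat y^T-rr^T}{\beta}-\frac{u^Tr}{\sigma\beta}\,\hat y\hat y^T,\qquad (B_+-B)u=r. \tag{2.3}$$

## 3 Convergence analysis

For a symmetric matrix $X$, let $|X|=(X^2)^{1/2}$ and $\Psi(X)=\operatorname{tr}|X|^3$. The function $\Psi$ is convex, its gradient is $3X|X|$, and $\Psi(X)\ge\|X\|^3$. The Clarkson–McCarthy inequality [10] states that

$$\Psi\Big(\frac{X+Y}2\Big)+\Psi\Big(\frac{X-Y}2\Big)\le\frac{\Psi(X)+\Psi(Y)}2.$$

Bounding the first term from below by the tangent plane at $Y$, we obtain

$$\Psi(Y)-\Psi(X)+\tfrac14\Psi(Y-X)\le3\operatorname{tr}\big(Y|Y|(Y-X)\big). \tag{3.1}$$

For $s\ne0$, put $t=\|(B-I)s\|/\|s\|$. We call $s$ *regular* for $(B,g)$ if

$$g=-(B+\lambda B^{-1})s\quad\text{for some }\lambda\in[0,t].$$

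Full steps are regular. By Lemma 2.1, so are the trial steps with $p=0$.

**Lemma 3.1** *There are absolute constants $\delta_0\in(0,\frac12)$ and $C_0$ with the following property. Let $B$ be symmetric, let $s$ be regular for $(B,g)$, and suppose that*

$$\|B-I\|\le\delta_0,\qquad\varepsilon:=\|y-s\|/\|s\|\le\delta_0.$$

*Define $B_+$ by (1.3), and put $g_+=g+y$. Let $t_+$ be the value of $t$ for a regular step for $(B_+,g_+)$, with $t_+=0$ if $g_+=0$. Then*

$$\|g_+\|\le C_0(t+\varepsilon)\|g\|, \tag{3.2}$$

$$\Psi(B_+-I)-\tfrac1{64}t_+^3\le\Psi(B-I)-\tfrac3{64}t^3+C_0\varepsilon^3. \tag{3.3}$$

*Proof* In this proof $C$ denotes absolute constants. Put $E=B-I$, $E_+=B_+-I$ and $m=\|r\|+\varepsilon$. Since $r=(\hat y-u)-Eu$, we have

$$t\le m\le t+2\varepsilon\le3\delta_0.$$

Also $\sigma,\beta\ge\frac12$, so (2.3) gives $t_+\le\|E_+\|\le C\delta_0$. We take $\delta_0$ small enough that $\|E_+\|\le\frac14$.

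Regularity of $s$ yields

$$r=\frac{g_+}{\|s\|}+\lambda B^{-1}u. \tag{3.4}$$

Thus $\|g_+\|\le3m\|s\|$. Together with $\|s\|\le2\|g\|$, this proves (3.2).

Next we estimate $E_+$ on the two vectors that occur in (2.3). The secant equation says that $E_+u=\hat y-u$. Hence

$$\|E_+\hat y\|=\|B_+(\hat y-u)\|\le2\varepsilon. \tag{3.5}$$

If $g_+\ne0$, then $g_+=-Ts_+$, where $T=B_++\lambda_+B_+^{-1}$ commutes with $E_+$ and has eigenvalues in $[\frac12,2]$. In all cases, therefore, $\|E_+g_+\|\le4t_+\|g_+\|$. From $B^{-1}u=u-B^{-1}Eu$ we also get $\|E_+B^{-1}u\|\le\varepsilon+2t\le3m$. Now (3.4) gives

$$\|E_+r\|\le12m(m+t_+). \tag{3.6}$$

Apply (3.1) with $X=E$ and $Y=E_+$. By (2.3), $\Psi(E_+-E)\ge\|r\|^3$. For all vectors $v,w$ we have $\big|v^TE_+|E_+|w\big|\le\|E_+v\|\|E_+w\|$. Consequently (2.3), (3.5) and (3.6) imply

$$
\begin{aligned}
\Psi(E_+)-\Psi(E)+\tfrac14\|r\|^3
&\le C\big(\varepsilon\|E_+r\|+\|E_+r\|^2+\varepsilon^2\|r\|\big)\\
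&\le C\varepsilon(m+t_+)^2+C(m+t_+)^4\\
&\le C\varepsilon^3+\tfrac1{64}(m^3+t_+^3).
\end{aligned}
$$

The last line uses Young's inequality for the first term and a sufficiently small $\delta_0$ for the second. Finally, $m^3\le4\|r\|^3+4\varepsilon^3$ and $t\le m$, which gives (3.3). ∎

If the lemma applies at iterations $0,\dots,k-1$, we may sum (3.3). Since $t_k^3\le\Psi(B_k-I)$, the result is

$$\tfrac12\Psi(B_k-I)+\tfrac1{32}\sum_{j<k}t_j^3\le\Psi(B_0-I)+C_0\sum_{j<k}\varepsilon_j^3. \tag{3.7}$$

**Assumption i** The map $g$ is continuously differentiable, $\|\nabla g(x)-I\|\le\varepsilon$ for all $x\in\mathbb R^n$, and $B_0=I$.

The Jacobian need not be symmetric.

**Theorem 3.1** *There is $\gamma_0>0$, depending only on $\rho$, such that the following holds under Assumption i with $0<\varepsilon\le\gamma_0$. At every iteration $k\le\gamma_0\varepsilon^{-3}$ with $g_k\neq0$, Algorithm 1 accepts its first trial step, and*

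$$\|g_{k+1}\|\le\tfrac12\|g_k\|,\qquad\|B_k-I\|\le(2C_0)^{1/3}\varepsilon k^{1/3}.$$

*Proof* Choose $\delta\le\delta_0$ with $2C_0\delta\le\min\{\frac12,\sqrt{1-\rho}\}$, and put $\gamma_0=\min\{\delta,\delta^3/(2C_0)\}$. Every secant error is at most $\varepsilon\le\delta$.

Suppose that at all earlier iterations the first trial step was accepted and Lemma 3.1 applied. Then (3.7) gives

$$\|B_k-I\|^3\le2C_0k\varepsilon^3\le\delta^3.$$

So the lemma applies to the first trial step at iteration $k$. By (3.2) and Lemma 2.1, this step halves the residual and is accepted. The update is performed because $\varepsilon<1$. Induction completes the proof. ∎

The same estimate gives a local theorem with very little smoothness.

**Assumption ii** (A) $g(x^*)=0$, and $A=\nabla g(x^*)$ is symmetric with all eigenvalues greater than one.

(B) The modulus $\omega(t)=\sup_{\|x-x^*\|\le t}\|\nabla g(x)-A\|$ satisfies $\int_0^1\omega(t)^3\,dt/t<\infty$.

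The eigenvalue bound corresponds to the condition $c_1>1$ in Assumption ii(C) of [14].

**Theorem 3.2** *Let Assumption ii hold. If $x_0$ and $B_0$ are sufficiently close to $x^*$ and $A$, then Algorithm 1 takes only full steps, $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and $x_k\to x^*$ Q-superlinearly.*

*Proof* Introduce

$$z=A^{1/2}(x-x^*),\qquad G(z)=A^{-1/2}g(x),\qquad\tilde B_k=A^{-1/2}B_kA^{-1/2}.$$

Full steps and the update (1.3) are invariant under this change, and $\|\nabla G(z)-I\|\le\omega(\|z\|)$. Choose $\delta\le\delta_0$ such that

$$(1-\delta)A\succeq I,\qquad 2C_0\delta\sqrt{\operatorname{cond}A}\le\min\{\tfrac18,\sqrt{1-\rho}\}.$$

Put $\bar\varepsilon_j=\omega(5\cdot2^{-j}\|z_0\|)$. Since $\omega$ is nondecreasing,

$$\sum_{j\ge0}\bar\varepsilon_j^3\le\frac1{\log2}\int_0^{10\|z_0\|}\frac{\omega(t)^3}{t}\,dt.$$

We may therefore assume that $\bar\varepsilon_0\le\delta$ and $2\Psi(\tilde B_0-I)+2C_0\sum_j\bar\varepsilon_j^3\le\delta^3$. In particular, $\frac12\|z\|\le\|G(z)\|\le2\|z\|$ for $\|z\|\le5\|z_0\|$.

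We show by induction that $\|z_k\|\le2^{-k}\|z_0\|$ and $\|\tilde B_k-I\|\le\delta$. These bounds give $B_k\succeq I$, so the first trial step is the full step. In the new variables its length is at most $4\|z_k\|$, so its secant error satisfies $\varepsilon_k\le\bar\varepsilon_k$. By (3.2) and the choice of $\delta$, it is accepted, and

$$\|z_{k+1}\|\le4C_0(t_k+\varepsilon_k)\|z_k\|\le\tfrac12\|z_k\|. \tag{3.8}$$

Inequality (3.7) gives $\|\tilde B_{k+1}-I\|\le\delta$, which closes the induction. It also gives $\sum t_k^3<\infty$. Hence $t_k+\varepsilon_k\to0$, and (3.8) proves the stated rate. ∎

**Remark** Unit-step BFGS is unchanged when $g$ and $B_0$ are multiplied by the same positive number. For that method, Theorem 3.2 therefore holds with any symmetric positive definite $A$.

We now treat linear systems. For $\kappa\ge1$ and $0<l\le1\le h$, put

$$\rho_*=\frac{h+l}2-\frac{h-l}2\cdot\frac{\kappa+1}{2\sqrt\kappa}.$$

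The matrix estimate in the next proof is of the same type as Strang's bound for Jordan products [12].

**Theorem 3.3** *Consider the systems $g(x)=Ax-b$ with $A$ symmetric positive definite and $\operatorname{cond}A\le\kappa$, together with initial matrices for which $B_0^{-1}A$ has its eigenvalues in $[l,h]$.*

*(a) If $\rho<\rho_*$, Algorithm 1 never breaks down and $\|g_k\|\to0$ Q-linearly.*

*(b) If $\rho>\rho_*$, it breaks down for some such data with $n=2$.*

*Proof* Put $H_k=A^{1/2}B_k^{-1}A^{1/2}$. The inverse form of (1.3) reads $H_{k+1}=PH_kP+I-P$, where $P$ is the orthogonal projector onto $(A^{1/2}s_k)^\perp$. Thus

$$H_k=\tfrac{h+l}2I+\tfrac{h-l}2S_k,\qquad\|S_k\|\le1,$$

for every $k$. In particular, $B_k$ and $B_k^{-1}$ are bounded. The Kantorovich inequality $\|A^{1/2}d\|\|A^{-1/2}d\|\le\frac{\kappa+1}{2\sqrt\kappa}\|d\|^2$ gives

$$d^TB_k^{-1}Ad=(A^{-1/2}d)^TH_k(A^{1/2}d)\ge\rho_*\|d\|^2. \tag{3.9}$$

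By (2.1), uniformly in $k$ and $\lambda$,

$$Pred=\lambda\|d\|^2+O(\|d\|^2),\qquad Ared=\lambda\,d^TB_k^{-1}Ad+O(\|d\|^2). \tag{3.10}$$

Also $\lambda\ge\|B_kg_k\|/\Delta-\|B_k\|^2$. If $\rho<\rho_*$, the accepted values of $p$ are therefore bounded independently of $k$. By (2.2), each iteration then reduces $\|g_k\|^2$ by a fixed fraction. This proves (a).

For (b), take $A=\operatorname{diag}(1,\kappa)$ and $v=(1,1)^T$. Let $S_0$ be a reflection taking the direction of $A^{1/2}v$ to that of $-A^{-1/2}v$. This defines $B_0$, and equality holds in (3.9) for $d=v$. Choose $g_0=B_0^{-1}v$. As $\Delta\to0$, the direction of $d$ tends to that of $-v$, so (3.10) gives $Ared/Pred\to\rho_*$.

Replace $(A,B_0)$ by $(\tau A,\tau B_0)$, keeping $g_0$ fixed. The effect on the ratio is the same as that of multiplying the radius by $\tau$. For small $\tau>0$, every trial step is rejected. ∎

For example, let $B_0$ be a multiple of $I$ lying between the extreme eigenvalues of $A$, and let $\kappa=\operatorname{cond}A$. Part (a) applies whenever $\kappa<3+2\sqrt2$ and $\rho<\frac12\big(1-\frac{\kappa-1}{2\sqrt\kappa}\big)$. We do not claim sharpness within this subclass.

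Since $\rho_*\to1$ as $\kappa,l,h\to1$, no symmetric linear system satisfying Assumption i with small $\varepsilon$ causes breakdown. The next section shows that nonlinear systems behave differently.

## 4 Worst-case examples

We work in $\mathbb R^2$. A *state* is a pair $(B,g)$, where $B$ is symmetric positive definite and $g\ne0$. Its step is $s=-B^{-1}g$ and its direction is $u=s/\|s\|$. A *move* chooses $r\ne0$ with $u^T(Bu+r)>0$, sets

$$y=Bs+\|s\|r,\qquad g_+=g+y=\|s\|r,$$

and updates $B$ by (1.3). Note that $\|g_+\|/\|g\|=\|r\|/\|Bu\|$.

Put $\rho_0=\min\{\frac18,\sqrt{1-\rho}\}$. The first lemma turns a sequence of moves into a run of Algorithm 1.

**Lemma 4.1** *Consider $N\le\infty$ consecutive moves such that*

$$\|B_ku_k\|\ge1,\qquad\|g_{k+1}\|\le\rho_0\|g_k\|,\qquad\|y_k-s_k\|\le\vartheta_k\|s_k\|\qquad(k<N),$$

*where $\frac18\ge\vartheta_0\ge\vartheta_1\ge\cdots$. Then there are points $x_k$ with $\frac67\|g_k\|\le\|x_k\|\le\frac87\|g_k\|$, and a function $f$, smooth away from $0$, with the following properties.*

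*(a) The discs $D_k=\{x:\|x-x_k\|\le\frac12\|x_k\|\}$ are disjoint, and $f(x)=\frac12\|x\|^2$ outside $\bigcup_{k<N}D_k$.*

*(b) On $D_k$, $k<N$, we have $\|\nabla^2f-I\|\le C\vartheta_k$ with an absolute constant $C$. Moreover, $\nabla^2f(x_k)=I$.*

*(c) For every $a\ge1$, Algorithm 1 applied to $a\nabla f$ from $(x_0,aB_0)$ takes full steps at all iterations $k<N$ and generates the pairs $(x_k,aB_k)$.*

*Proof* Put

$$w_k=-\sum_{k\le j<N}(y_j-s_j),\qquad x_k=g_k-w_k.$$

Since $\|s_j\|\le\|g_j\|$, we have $\|w_k\|\le\frac87\vartheta_k\|g_k\|\le\frac17\|g_k\|$ for $k<N$. If $N$ is finite, then $w_N=0$. It follows that $x_{k+1}-x_k=s_k$ and $\|x_{k+1}\|\le\frac16\|x_k\|$. In particular, the discs are disjoint.

Fix a smooth function $\chi$ which equals one near $0$ and is supported in $\{\|x\|<\frac12\}$. Define

$$f(x)=\tfrac12\|x\|^2+\sum_{k<N}\chi\Big(\frac{x-x_k}{\|x_k\|}\Big)\,w_k^T(x-x_k). \tag{4.1}$$

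The Hessian of the $k$th summand has norm $O(\|w_k\|/\|x_k\|)$ and vanishes near $x_k$. This proves (a) and (b).

Finally, $\nabla f(x_k)=g_k$. The full step is feasible for $p=0$ because $\|s_k\|\le a\|g_k\|$, and it is accepted by Lemma 2.1. This proves (c). ∎

Fix $K\ge2$. From now on, constants in $O(\cdot)$ depend only on $K$, and $\theta>0$ is small in terms of $K$ and $\rho$. All matrices in the construction have their eigenvalues in $[\frac12,2K]$. We use two kinds of moves.

- A *stretch by $\alpha$*, where $\alpha>-1$ and $\alpha\ne0$, takes $r=\alpha Bu$. Then
$$B_+=B+\alpha\frac{Buu^TB}{u^TBu},\qquad B_+u=(1+\alpha)Bu,\qquad u_+=\pm u.$$
- A *turn toward* a unit vector $v$ takes $r=-\theta^4Bv$. By (2.3),
$$B_+=B+O(\theta^4),\qquad u_+=v+O(\theta^4).$$

A move is *small* if

$$\|Bu\|\ge1,\qquad\|Bu-u\|=O(\theta),\qquad\theta^4\le\|r\|=O(\theta).$$

A small move satisfies the conditions of Lemma 4.1 with $\vartheta=O(\theta)$. It also satisfies

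$$\|g_+\|\ge\tfrac12\theta^4\|g\|. \tag{4.2}$$

Let $b_1\le b_2$ be the eigenvalues of $B$, with orthonormal eigenvectors $e_1,e_2$. The state is *$\theta$-ready* if

$$|b_1-1-\theta|\le\tfrac12\theta,\qquad b_2\ge1+\theta,\qquad\|Bu-u\|\le8\theta.$$

From $B=I$, with any direction $u$, three small moves lead to a $\theta$-ready state. We stretch by $4\theta$, turn toward a unit vector $v$ at angle $\pi/4$ to $u$, and stretch by $4\theta$ again. The resulting matrix is

$$I+4\theta(uu^T+vv^T)+O(\theta^2),$$

whose eigenvalues are $1+(4\pm2\sqrt2)\theta+O(\theta^2)$. We call these three moves the *opening*.

The next lemma is the main step. A stretch slightly away from $e_1$ increases $b_2$, and a second stretch resets $b_1$ while keeping this gain.

**Lemma 4.2** *From a $\theta$-ready state with $b_2\le K$, a cycle of three or four small moves leads to a state whose eigenvalues satisfy*

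$$\bar b_1=1+\theta+O(\theta^4),\qquad(\bar b_2-1)^3\ge(b_2-1)^3+\theta^3,\qquad\bar b_2\le b_2+O(\theta). \tag{4.3}$$

*This state is $\theta'$-ready for every $\theta'\in[\frac34\theta,\theta]$. During the cycle, the smaller eigenvalue exceeds one and the larger is at least $b_2-O(\theta^4)$.*

*Proof* Let

$$v=\cos\phi\;e_1+\sin\phi\;e_2,\qquad\sin\phi=\frac{\theta}{b_2-1}.$$

Then $\|Bv-v\|\le3\theta$. Turn toward $v$ and stretch by $\theta$. The matrix becomes

$$B'=B+\theta\frac{Bvv^TB}{v^TBv}+O(\theta^4).$$

Apart from the error term, it lies between $B$ and $(1+\theta)B$. Its eigenvalues $b_1'\le b_2'$ therefore satisfy

$$1+\tfrac13\theta\le b_1'\le1+3\theta,\qquad b_2'\le b_2+O(\theta).$$

Using $v^TBv\le b_2$, we also obtain

$$b_2'\ge e_2^TB'e_2\ge b_2+\frac{\theta^3}{(b_2-1)^2}-O(\theta^4).$$

Now turn toward a unit eigenvector for $b_1'$ and stretch by $\alpha=(1+\theta)/b_1'-1$. Omit this stretch if $|\alpha|<\theta^4$. In either case the final eigenvalues are $1+\theta+O(\theta^4)$ and $b_2'+O(\theta^4)$, and the final state has $\|\bar B\bar u-\bar u\|\le2\theta$. Since $b_2\le K$ and $\theta$ is small,

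$$\bar b_2\ge b_2+\frac{\theta^3}{2(b_2-1)^2}.$$

This proves (4.3) and the readiness of the final state. The same estimates give the bounds on the intermediate eigenvalues.

It remains to check that $\|Bu-u\|=O(\theta)$ before each move. For the first move this follows from readiness, and for the second from the choice of $v$. The second move multiplies $Bu$ by $1+\theta$ and preserves the line of $u$, so the bound holds before the third. Before the fourth, it follows from $b_1'=1+O(\theta)$. Hence all the moves are small. ∎

**Theorem 4.1** *Fix $c,\rho\in(0,1)$ and $n\ge2$. There are positive constants $\varepsilon_0,c_2,C_2$, depending only on $\rho$, with the following property. For every $0<\varepsilon\le\varepsilon_0$ there is $f\in C^\infty(\mathbb R^n)$ with $\|\nabla^2f-I\|\le\varepsilon$ everywhere such that Algorithm 1, applied to $g=\nabla f$ with $B_0=I$, breaks down at an iteration*

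$$N\le C_2\varepsilon^{-3}$$

*for every $x_0$ in a nonempty open set. On this set, $B_0=\nabla g(x_0)$ and*

$$\|B_k-I\|\ge c_2\,\varepsilon k^{1/3}\qquad(1\le k\le N).$$

*Proof* First let $n=2$, and put $K=4/\rho$. Perform the opening, and then repeat the cycle with a fixed $\theta$ until $b_2\ge K$. By (4.3), at most $K^3\theta^{-3}+1$ cycles are needed. Finish with a turn toward $e_2$, which is a small move.

The total number of moves is $N=O(\theta^{-3})$. The opening and Lemma 4.2 show that $\|B_k-I\|$ is at least a constant multiple of $\theta k^{1/3}$ for $1\le k\le N$.

Apply Lemma 4.1. The sum (4.1) is finite, so $f$ is smooth everywhere. Taking $\theta$ to be a sufficiently small fixed multiple of $\varepsilon$ gives $\|\nabla^2f-I\|\le\varepsilon$.

After the last turn,

$$\|B_N\|=b_2+O(\theta^4),\qquad\frac{\|B_Ng_N\|}{\|g_N\|}=b_2+O(\theta^4),\qquad\frac{\|B_N^{-1}g_N\|}{\|g_N\|}=\frac1{b_2}+O(\theta^4).$$

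By (2.2), every trial step, whatever its radius, satisfies

$$\|d\|\le\tfrac13\|g_N\|,\qquad Pred\ge\tfrac13b_2\|g_N\|\|d\|.$$

Since $x_N=g_N$, all trial points lie in $D_N$, where $g(x)=x$. Thus $Ared\le\|g_N\|\|d\|$, and

$$\frac{Ared}{Pred}\le\frac3{b_2}\le\frac34\rho. \tag{4.4}$$

Every trial step is rejected, although $g_N\ne0$.

For $n>2$, add half the squared norm of the remaining variables to $f$.

Finally, consider nearby starting points. The first trial step is always the full step, because $B_0=I$. Before iteration $N$, all the other feasibility and acceptance inequalities are strict. Hence the pairs $(x_k,B_k)$, $k\le N$, depend continuously on $x_0$. The estimates leading to (4.4) have slack and are uniform in the radius, so they persist. Also $\nabla^2f=I$ near the original starting point. Decreasing $c_2$ if necessary completes the proof. ∎

**Remark** (i) Theorems 3.1 and 4.1 match both in the growth of $B_k$ and in the time to breakdown. The example has bounded level sets and satisfies parts (A), (B) and (D) of Assumption i in [14]. Thus part (C), which is (1.4), cannot be omitted there.

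(ii) The residual falls by a large factor before breakdown, as Theorem 3.1 requires. The construction is homogeneous in $g_0$, however, so $\|g_N\|$ can be made larger than any prescribed absolute stopping tolerance.

(iii) The proof uses only (2.2) and the fact that a feasible full step is chosen. It therefore covers dogleg steps too. The experiments of [14] force acceptance when $p>5$; that modification is not part of Algorithm 1.

By letting $\theta$ decrease slowly, we now show that the exponent in Assumption ii(B) is the best possible.

**Theorem 4.2** *Fix $c,\rho\in(0,1)$. For each of the following statements there is a strongly convex function in $C^2(\mathbb R^2)$ whose gradient $g$ satisfies that statement, together with*

$$g(0)=0,\qquad\nabla g(0)=2I,\qquad\omega(t)=O\big((\log1/t)^{-1/3}\big)\quad(t\to0). \tag{4.5}$$

*(a) With $B_0=2I$, Algorithm 1 breaks down from each of a sequence of starting points tending to $0$.*

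*(b) With $B_0=2I$ and a suitable $x_0$, Algorithm 1 takes only full steps and converges to $0$, but*

$$\limsup_{k\to\infty}\frac{\|x_{k+1}\|}{\|x_k\|}>0.$$

*Moreover, $B_k\to2I$ along a subsequence.*

*Proof* Start from $(I,g_0)$ with $\|g_0\|$ very small. We arrange the moves in blocks. Each block contains one cycle, possibly followed by one or two extra moves specified below. The first block also contains the opening. In block $j$ we use

$$\theta_j=L_j^{-1/3},$$

where $L_j$ is the value of $\log(1/\|g\|)$ at the start of the block.

All moves, including the extra ones, will satisfy (4.2) and the conditions of Lemma 4.1 with $\vartheta=O(\theta_j)$. Therefore

$$L_j+\log8\le L_{j+1}\le L_j+C\log L_j.$$

For large $L_0$ this gives $\frac34\theta_j\le\theta_{j+1}\le\theta_j$, so Lemma 4.2 can be applied repeatedly. It also gives

$$\int_{L_j}^{L_{j+1}}\frac{dL}{L\log L}\le\frac C{L_j}=C\theta_j^3.$$

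The integral diverges at infinity. Hence every infinite sequence of blocks satisfies

$$\sum_j\theta_j^3=\infty. \tag{4.6}$$

On a disc belonging to block $j$ we have $\log(1/\|x\|)\le2L_j$. By Lemma 4.1(b),

$$\|\nabla^2f(x)-I\|=O\big((\log1/\|x\|)^{-1/3}\big), \tag{4.7}$$

with a constant independent of $L_0$. Likewise, (4.1) gives $\nabla f(x)=x+o(\|x\|)$. Thus $f$ is $C^2$ at $0$ even when there are infinitely many discs. It is strongly convex when $L_0$ is large, and $g=2\nabla f$ satisfies (4.5).

(a) Take $K=4/\rho$. By (4.3) and (4.6), we reach $b_2\ge K$ after finitely many blocks. Add a turn toward $e_2$ and stop. The proof of (4.4) shows that the corresponding run breaks down.

Construct infinitely many such finite runs, each starting with a residual below one hundredth of the last residual of its predecessor. All their discs, including the terminal ones, are disjoint. Add all the summands from (4.1) to $\frac12\|x\|^2$. The resulting function satisfies (4.7) and realizes every one of the runs.

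(b) Take $K=2$ and $\eta=\rho_0/2$. Whenever a cycle ends with $b_2\ge1+\eta$, add a turn toward $e_2$ and a stretch by

$$\alpha=\frac{1+2\theta_j}{b_2}-1.$$

By (4.3), $b_2=1+\eta+O(\theta_j)$ at this moment. For the added stretch we therefore have

$$\frac y{\|s\|}=(1+\alpha)Bu=u+O(\theta_j),\qquad\frac{\|g_+\|}{\|g\|}=|\alpha|\in[\eta/2,2\eta]. \tag{4.8}$$

So it satisfies (4.2) and the conditions of Lemma 4.1. Afterwards the eigenvalues are $1+\theta_j+O(\theta_j^4)$ and $1+2\theta_j+O(\theta_j^4)$, and the state is $\theta_{j+1}$-ready.

Continue indefinitely. By (4.3) and (4.6), the added stretch occurs infinitely often. Since $\|x_k\|$ is comparable to $\|g_k\|$, (4.8) excludes Q-superlinear convergence. Immediately after these stretches, the matrices generated for $g=2\nabla f$ equal $2I+O(\theta_j)$, which tends to $2I$. ∎

The modulus in (4.5) satisfies $\int_0^{1/2}\omega(t)^q\,dt/t<\infty$ for every $q>3$. Hence no larger exponent can be used in Theorem 3.2. The run in part (b) is a unit-step BFGS run, and its tails start arbitrarily close to the root and to the exact Jacobian. The exponent 3 is therefore optimal for the local Q-superlinear convergence theorem of that method as well.
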